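# Exact almost sure rates for CLS estimators of 2-type critical Galton–Watson processes with immigration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact almost sure rates are determined for the conditional least squares estimators of the offspring mean matrix and of its spectral radius in a critical positively regular 2-type Galton–Watson process with immigration. We assume a zero start, a known nonzero immigration mean, finite moments of some order above 2, and positive offspring variance along both left eigenvectors of the mean matrix. The largest errors for the matrix are of order $n^{-1/2}\log\log n$, so the limit theorem of Körmendi and Pap cannot be strengthened to a classical law of the iterated logarithm. For the spectral radius they are of order $n^{-1}(\log\log n)^{4/3}$ upwards and $n^{-1}\log\log n$ downwards. A weighted estimator of the matrix does have the classical rate.

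## 1 Introduction

Multi-type branching processes with immigration describe structured populations that are fed from outside; many biological examples are given by Haccou, Jagers and Vatutin [6]. Usually a single trajectory is observed, and estimates are updated as new generations arrive. One then wants to know how large the error can become along this trajectory.

For subcritical single-type processes the answer is a classical law of the iterated logarithm, see Quine [15]. In the critical case the sharp results concern convergence in distribution. They are due to Wei and Winnicki [18] for one type, to Barczy et al. [1] and Ispány et al. [8] for two special 2-type models, and to Körmendi and Pap [11] for the general positively regular 2-type model. Lu [12, 13] and Lu and Ispány [14] have recently added results for weighted estimators. We know of no exact almost sure rate for the conditional least squares (CLS) estimator in the critical case with nondegenerate branching, even for one type.

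Our starting point is [11, Theorem 3.1]. Let $\widehat m_n$ be the CLS estimator of the offspring mean matrix $m$, and let $\widehat\varrho_n$ be its spectral radius. Under eighth moments and a nondegeneracy condition, in the notation of Section 2,

$$
n^{1/2}(\widehat m_n-m)\xrightarrow{\mathcal D}\frac{\Sigma^{1/2}\int_0^1\mathcal Y_t\,d\widetilde W_t}{\tau\int_0^1\mathcal Y_t\,dt}\,v^\top,\qquad
n(\widehat\varrho_n-1)\xrightarrow{\mathcal D}\frac{\int_0^1\mathcal Y_t\,d(\mathcal Y_t-at)}{\int_0^1\mathcal Y_t^2\,dt}.\tag{1.1}
$$

Here $\mathcal Y$ is a square-root diffusion and $\widetilde W$ is an independent planar Brownian motion. Körmendi and Pap point out in their Remark 3.5 that the first scaling is that of the subcritical case. One might therefore expect an almost sure error of order $(n^{-1}\log\log n)^{1/2}$.

We prove that this is false unless every individual has exactly one child. Infinitely often the error is larger by a factor of order $(\log\log n)^{1/2}$. Theorem 3.1 gives the exact limit set for $\widehat m_n$, and the exact upper and lower limits for $\widehat\varrho_n$, which need different normalizations. The extreme errors of $\widehat m_n$, and the extreme overestimates of the spectral radius, are produced by a long period of low population followed by a short outbreak. Theorem 3.7 shows that the weights of Wei and Winnicki remove the extra factor for the matrix.

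The proofs rest on an almost sure version of (1.1), Theorem 3.2, and use several known ideas.

- Completing the bracket of a martingale goes back to Dvoretzky [4]; see also Eldan et al. [5].
- Comparison for time change equations with immigration comes from Caballero et al. [2].
- Periods of low population are treated in the spirit of Donsker and Varadhan [3].
- The outbreak profile for $\widehat m_n$ is the extremal function of an inequality of Sz.-Nagy [17].

Section 2 introduces the model and Section 3 states the results. In Section 4 they are reduced to a strong approximation and a theorem on squared Bessel processes, which are proved in Sections 5 and 6. Section 7 treats the weighted estimator. Appendices A–C contain auxiliary lemmas, and Appendix D lists the standard tools.

## 2 Preliminaries on the model and its diffusion limit

Let $X_0=0$ and

$$
X_k=\sum_{i=1}^2\sum_{j=1}^{X_{k-1,i}}\xi_{k,j,i}+\varepsilon_k,\qquad k\ge1 .
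$$

The vectors $\xi_{k,j,i}$ and $\varepsilon_k$ are independent and take values in $\mathbb Z_+^2$. They are copies of $\xi_i$ and $\varepsilon$, respectively. Let $m$ be the matrix with columns $\mathbb E\xi_1,\mathbb E\xi_2$, and let $m_\varepsilon=\mathbb E\varepsilon$. Vectors carry the Euclidean norm and matrices the operator norm. We assume:

**(A1)** The matrix $m$ has spectral radius 1, some power of $m$ has positive entries, and $m_\varepsilon\neq0$.

**(A2)** The vectors $\xi_1,\xi_2,\varepsilon$ have finite moments of order $2r$ for some $r\in(1,2]$.

The eigenvalues of $m$ are then $1$ and $\lambda\in(-1,1)$. Let $\tilde u,\tilde v$ be corresponding right eigenvectors, where the coordinates of $\tilde u$ sum to 1. Let $u,v$ be the dual basis of left eigenvectors. The vectors $u$ and $\tilde u$ are positive. Put

$$
\Sigma=\sum_{i=1}^2\tilde u_i\operatorname{Var}(\xi_i),\qquad a=\langle u,m_\varepsilon\rangle>0,\qquad \sigma^2=\langle\Sigma u,u\rangle,\qquad \tau^2=\frac{\langle\Sigma v,v\rangle}{1-\lambda^2}.
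$$

The nondegeneracy condition required for (1.1) is

**(A3)** $\tau>0$.

By Ispány and Pap [9], the scaling limit of the process is $\mathcal Y\tilde u$, where

$$
d\mathcal Y_t=a\,dt+\sigma\sqrt{\mathcal Y_t}\,dW_t,\qquad\mathcal Y_0=0.\tag{2.1}
$$

If $\sigma>0$, then $Y=4\mathcal Y/\sigma^2$ is a squared Bessel process of dimension

$$\nu=4a/\sigma^2,$$

with generator $\mathcal Gf=2yf''+\nu f'$. We use three facts from [16, Chapter XI]. The process $(Y_{ct}/c)_{t\ge0}$ has the law of $Y$. The variable $Y_1$ has the $\chi^2_\nu$ law, and it is stochastically larger if $Y_0>0$. Finally,

$$\mathbb E\exp\Big(-\frac{z^2}2\int_0^1Y_t\,dt\Big)=(\cosh z)^{-\nu/2}.\tag{2.2}$$

Two constants depending only on $\nu$ will appear. Let $\mu(dy)=y^{\nu/2-1}dy$ on $\mathbb R_+=[0,\infty)$. Let $\mathcal C_\nu$ be the set of compactly supported Lipschitz functions $f\ge0$ on $\mathbb R_+$ with $\int f^2d\mu=1$. Put

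$$
I(f)=\int 2yf'^2\,d\mu,\qquad J_i(f)=\int y^if^2\,d\mu,\qquad
\omega_\nu=\inf_{\mathcal C_\nu}I^2J_2,\qquad \kappa_\nu=\inf_{\mathcal C_\nu}\frac{IJ_2}{J_1}.
$$

By Lemma B.1,

$$
\frac{\nu^4}{64}\le\omega_\nu\le\frac{\nu^3(\nu+2)}{64},\qquad \frac{\nu^2}{8}\le\kappa_\nu\le\frac{\nu(\nu+2)}8.\tag{2.3}
$$

## 3 Main results

A sum without limits runs over $0\le k<n$. We write $L(t)=\log\log t$. As in [11], the immigration mean is known, and

$$
\widehat m_n=\Big(\sum(X_{k+1}-m_\varepsilon)X_k^\top\Big)\Big(\sum X_kX_k^\top\Big)^{-1}
$$

whenever the inverse exists. Introduce the filled, possibly flat, ellipse of matrices

$$\mathcal E=\{\tau^{-1}\Sigma^{1/2}z\,v^\top:\ z\in\mathbb R^2,\ \|z\|\le1\}.$$

**3.1 Theorem.** *Assume (A1)–(A3) and $\sigma>0$. Almost surely, $\widehat m_n$ exists for all large $n$, the sequence*

$$\frac{\sqrt n}{\log\log n}\,(\widehat m_n-m)$$

*is bounded, and its set of limit points is $\sqrt{3/(8\nu)}\;\mathcal E$. In particular,*

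$$
\limsup_{n\to\infty}\frac{\sqrt n\,\|\widehat m_n-m\|}{\log\log n}=\sqrt{\frac{3\sigma^2}{32a}}\;\frac{\|\Sigma\|^{1/2}\|v\|}{\tau}.\tag{3.1}
$$

*Moreover, almost surely,*

$$
\limsup_{n\to\infty}\frac{n(\widehat\varrho_n-1)}{(\log\log n)^{4/3}}=\Big(\frac3{8\omega_\nu}\Big)^{1/3},\qquad
\liminf_{n\to\infty}\frac{n(\widehat\varrho_n-1)}{\log\log n}=-\frac{\nu+2}{\kappa_\nu}.\tag{3.2}
$$

**3.2 Theorem.** *Assume (A1)–(A3). One can define on a common probability space the process $X$, a solution $\mathcal Y$ of (2.1), and a planar Brownian motion $B$ independent of $\mathcal Y$, such that for some constant $c>0$, almost surely,*

$$
\widehat m_n-m=\frac{\Sigma^{1/2}B\big(\int_0^n\mathcal Y_t^2\,dt\big)}{\tau\int_0^n\mathcal Y_t\,dt}\,v^\top+O(n^{-1/2-c}),
$$

$$
\widehat\varrho_n-1=\frac{\mathcal Y_n^2-(2a+\sigma^2)\int_0^n\mathcal Y_t\,dt}{2\int_0^n\mathcal Y_t^2\,dt}+O(n^{-1-c}).
$$

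**3.3 Remark.** By scaling and Itô's formula, Theorem 3.2 contains (1.1), with (A2) in place of eighth moments. We do not treat the case $\tau=0$, which is the degenerate case of [11]. □

**3.4 Remark.** The condition $\sigma=0$ means that $\langle u,\xi_i\rangle=u_i$ almost surely. Each type can produce the other, so this forces $u_1=u_2$, and every individual has exactly one child. In that case $\mathcal Y_t=at$. Theorem 3.2 and the law of the iterated logarithm for $B$ then show that $\sqrt{n/L(n)}\,(\widehat m_n-m)$ has the limit set $\sqrt{8/3}\,\mathcal E$. Under (A1)–(A3), this is the only case in which the CLS estimator has the classical rate. □

**3.5 Remark.** Consider a rule that signals supercriticality whenever $\widehat\varrho_n>1+Cn^{-1}\log\log n$. By (3.2), under the assumptions of Theorem 3.1 it gives infinitely many false signals, whatever the constant $C$. □

**3.6 Remark.** The relations (3.2) also hold for the CLS estimator of the offspring mean of a critical single-type process started from zero. Here $a>0$ is the known immigration mean, $\sigma^2>0$ is the offspring variance, and moments of order $2r$ are assumed. In the proofs one omits all terms containing $V_k$. □

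Now let $w_k=(1+X_{k,1}+X_{k,2})^{-1}$, and define the weighted estimator

$$
\widetilde m_n=\Big(\sum w_k(X_{k+1}-m_\varepsilon)X_k^\top\Big)\Big(\sum w_kX_kX_k^\top\Big)^{-1}.
$$

**3.7 Theorem.** *Assume (A1)–(A3). Almost surely, $\widetilde m_n$ exists for all large $n$, and*

$$
\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;\|\widetilde m_n-m\|=\frac{\|\Sigma\|^{1/2}\|v\|}{\tau}.
$$

## 4 Decomposition of the process

We write $Z_t=O^*(t^\alpha)$ if, almost surely, $Z_t=O(t^{\alpha+c})$ for every $c>0$. We write $Z_t=o^*(t^\alpha)$ if, almost surely, $Z_t=O(t^{\alpha-c})$ for some nonrandom $c>0$.

Following [11, Section 4], put

$$M_k=X_k-mX_{k-1}-m_\varepsilon,\qquad U_k=\langle u,X_k\rangle,\qquad V_k=\langle v,X_k\rangle.$$

Then $X_k=U_k\tilde u+V_k\tilde v$, $|V_k|\le CU_k$, and

$$
U_{k+1}=U_k+a+\langle u,M_{k+1}\rangle,\qquad V_{k+1}=\lambda V_k+\langle v,M_{k+1}+m_\varepsilon\rangle.\tag{4.1}
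$$

Given the past $\mathcal F_k$, the vector $M_{k+1}$ is a sum of $1+X_{k,1}+X_{k,2}$ independent centred vectors. Adding their covariances and using the Marcinkiewicz–Zygmund inequality, we get

$$
\|\operatorname{Var}(M_{k+1}\mid\mathcal F_k)-U_k\Sigma\|\le C(1+|V_k|),\qquad \mathbb E(\|M_{k+1}\|^{2r}\mid\mathcal F_k)\le C(1+U_k)^r.\tag{4.2}
$$

Theorems 3.1 and 3.2 will be deduced from the next two statements.

**4.1 Theorem.** *Assume (A1)–(A3). One can define on a common probability space the process $X$, a solution $\mathcal Y$ of (2.1), and a planar Brownian motion $B$ independent of $\mathcal Y$, such that*

$$
U_{\lfloor t\rfloor}=\mathcal Y_t+o^*(t),\qquad \sum V_kM_{k+1}=\tau\Sigma^{1/2}B\Big(\int_0^n\mathcal Y_t^2\,dt\Big)+o^*(n^{3/2}).
$$

**4.2 Theorem.** *Let $Y$ be a squared Bessel process of dimension $\nu>0$ started from 0, and let $B$ be an independent planar Brownian motion. Put*

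$$
A_t=\int_0^tY_s\,ds,\quad Q_t=\int_0^tY_s^2\,ds,\quad S_t=\frac{\sqrt t\,B(Q_t)}{A_t},\quad R_t=\frac{t\,(Y_t^2-2(\nu+2)A_t)}{2Q_t}.
$$

*Almost surely, as $t\to\infty$, the function $S_t/L(t)$ is bounded and its limit set is the closed centred disc of radius $\sqrt{3/(8\nu)}$. Moreover,*

$$
\limsup_{t\to\infty}\frac{R_t}{L(t)^{4/3}}=\Big(\frac3{8\omega_\nu}\Big)^{1/3},\qquad\liminf_{t\to\infty}\frac{R_t}{L(t)}=-\frac{\nu+2}{\kappa_\nu}.
$$

**Proof of Theorem 3.2.** By Theorem 4.1 and Lemma A.3,

$$\sum U_k^i=\int_0^n\mathcal Y_t^i\,dt+o^*(n^{i+1})=n^{i+1+o(1)},\qquad i=1,2.\tag{4.3}$$

Lemma A.2(d) gives $\sum V_k^2=\tau^2\sum U_k+o^*(n^2)$ and $\sum U_kV_k=o^*(n^{5/2})$.

Write $\widehat m_n-m=p_nu^\top+q_nv^\top$. The normal equations are

$$
p_n\sum U_k^2+q_n\sum U_kV_k=\sum U_kM_{k+1},\qquad p_n\sum U_kV_k+q_n\sum V_k^2=\sum V_kM_{k+1}.\tag{4.4}
$$

Their determinant is $(1+o^*(1))\sum U_k^2\sum V_k^2$, so $\widehat m_n$ exists for large $n$. By Cramer's rule and Lemma A.2(c),

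$$
p_n=\frac{\sum U_kM_{k+1}}{\sum U_k^2}+o^*(n^{-1})=O^*(n^{-1}),\qquad q_n=\frac{\sum V_kM_{k+1}}{\tau^2\sum U_k}+o^*(n^{-1/2})=O^*(n^{-1/2}).
$$

Theorem 4.1 and (4.3) now give the first expansion.

In the basis $\tilde u,\tilde v$, the estimator has the matrix

$$\begin{pmatrix}1+\langle u,p_n\rangle&\langle u,q_n\rangle\\ \langle v,p_n\rangle&\lambda+\langle v,q_n\rangle\end{pmatrix},$$

which tends to $\operatorname{diag}(1,\lambda)$. For large $n$, therefore, $\widehat\varrho_n$ is an eigenvalue, and it tends to 1. The characteristic equation gives

$$
\widehat\varrho_n-1-\langle u,p_n\rangle=\frac{\langle u,q_n\rangle\langle v,p_n\rangle}{\widehat\varrho_n-\lambda-\langle v,q_n\rangle}=O^*(n^{-3/2}).
$$

The second expansion follows from (A.1), (4.3) and Theorem 4.1. □

**Proof of Theorem 3.1.** The assertions depend only on the law of $X$, so we may use the space of Theorem 4.1. Put $Y=4\mathcal Y/\sigma^2$, and replace $B(x)$ by the Brownian motion $4\sigma^{-2}B(\sigma^4x/16)$. Theorem 3.2 becomes

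$$\sqrt n(\widehat m_n-m)=\tau^{-1}\Sigma^{1/2}S_nv^\top+o(1),\qquad n(\widehat\varrho_n-1)=R_n+o(1).$$

Theorem 4.1 implies $Y_t-Y_{\lfloor t\rfloor}=o^*(t)$. Together with Lemmas A.1(c) and A.3, this shows that $S_t-S_{\lfloor t\rfloor}\to0$ and $R_t-R_{\lfloor t\rfloor}\to0$. It remains to apply Theorem 4.2. □

## 5 Proof of Theorem 4.1

*Step 1: a continuous martingale.* Realize all offspring and immigration vectors of generation $k$ as a Borel function of $\beta_k-\beta_{k-1}$, where $\beta$ is a Brownian motion. Let $(\mathcal F_t)$ be its augmented filtration. Then (4.2) still holds. The martingale defined by

$$\mathcal M_t=\mathbb E(M_1+\dots+M_n\mid\mathcal F_t),\qquad t\le n,$$

has a continuous version. Let $\Gamma_k=\langle\mathcal M\rangle_{k+1}-\langle\mathcal M\rangle_k$ be the increment of its bracket matrix. We have $\mathbb E(\Gamma_k\mid\mathcal F_k)=\operatorname{Var}(M_{k+1}\mid\mathcal F_k)$. By the Burkholder–Davis–Gundy and Doob inequalities,

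$$\mathbb E(\|\Gamma_k\|^r\mid\mathcal F_k)\le C(1+U_k)^r.\tag{5.1}$$

For $i=0,1,2$, Lemma A.2(a) gives $\sum|V_k|^{ir}(1+U_k)^r=O^*(n^{1+r(1+i/2)})$. Apply Lemma A.1(b) with $q=r$, and then (4.2) and Lemma A.2(a). This yields

$$\sum V_k^i\,\Gamma_k=\Sigma\sum U_kV_k^i+o^*(n^{2+i/2}).$$

Consider the continuous local martingale $Z=(Z',Z'')$ in $\mathbb R\times\mathbb R^2$ given by

$$Z'_t=\langle u,\mathcal M_t\rangle,\qquad Z''_t=\int_0^tV_{\lfloor s\rfloor}\,d\mathcal M_s.$$

Thus $Z'_n=U_n-an$ and $Z''_n=\sum V_kM_{k+1}$. By Lemma A.2(d), there is a constant $c>0$ such that, almost surely,

$$
\langle Z'\rangle_n=\sigma^2\sum U_k+O(n^{2-c}),\quad \langle Z',Z''\rangle_n=O(n^{5/2-c}),\quad \langle Z''\rangle_n=\tau^2\Sigma\sum U_k^2+O(n^{3-c}).\tag{5.2}
$$

*Step 2: Gaussian blocks.* Fix an integer $P>1+1/c$. For $j\ge1$ put

$$n_j=j^P,\qquad\Delta_j=n_{j+1}-n_j\asymp n_j^{1-1/P},\qquad y_j=(1+U_{n_j})/n_j,$$

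$$D_j=\Delta_j^{1/2}\operatorname{diag}(n_j^{1/2},n_j,n_j),\qquad K_j=\operatorname{diag}(\sigma^2y_j,\ \tau^2y_j^2\Sigma).$$

On the interval $[n_j,n_{j+1}]$ let $Z^j_t=D_j^{-1}(Z_t-Z_{n_j})$. By (5.2) and Lemma A.2(a), (b), there is a constant $\gamma\in(0,1)$ such that, with $\eta_j=n_j^{-\gamma}$,

$$\langle Z^j\rangle_{n_{j+1}}=K_j+o(\eta_j)\quad\text{almost surely}.\tag{5.3}$$

Put $K_j^+=K_j+\eta_j\mathrm{Id}$. Let $T_j$ be the first time in the block at which $K_j^+-\langle Z^j\rangle_t$ is singular, and let $T_j=n_{j+1}$ if there is no such time. Then $\Theta_j=K_j^+-\langle Z^j\rangle_{T_j}$ is positive semidefinite. Take independent standard normal vectors $N_j$ in $\mathbb R^3$, independent of $\beta$, and define

$$G_j=(K_j^+)^{-1/2}\big(Z^j_{T_j}+\Theta_j^{1/2}N_j\big),\qquad\mathcal H_j=\mathcal F_{n_j}\vee\sigma(N_i:i<j).$$

For $z\in\mathbb R^3$, integrating out $N_j$ gives

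$$
\mathbb E\big(e^{\mathrm iz^\top(Z^j_{T_j}+\Theta_j^{1/2}N_j)}\mid\mathcal H_j\big)
=e^{-z^\top K_j^+z/2}\,\mathbb E\big(e^{\mathrm iz^\top Z^j_{T_j}+z^\top\langle Z^j\rangle_{T_j}z/2}\mid\mathcal H_j\big)=e^{-z^\top K_j^+z/2}.
$$

The last equality holds because the stopped exponential local martingale is bounded by an $\mathcal H_j$-measurable variable. Hence $G_j$ is standard normal and independent of $\mathcal H_j$. It is also $\mathcal H_{j+1}$-measurable.

By (5.3), almost surely $T_j=n_{j+1}$ and $\|\Theta_j\|\le2\eta_j$ for all large $j$. For these $j$,

$$Z_{n_{j+1}}-Z_{n_j}=D_jK_j^{1/2}G_j+D_je_j,$$

where

$$e_j=\big((K_j^+)^{1/2}-K_j^{1/2}\big)G_j-\mathbf 1_{\{\|\Theta_j\|\le2\eta_j\}}\Theta_j^{1/2}N_j .$$

The $e_j$ are martingale differences with $\mathbb E(\|e_j\|^2\mid\mathcal H_j)\le C\eta_j$. By Lemma A.1(b) with $q=2$, the first coordinate of $\sum_{j<J}D_je_j$ is $O^*(n_J^{1-\gamma/2})$, and the other two are $O^*(n_J^{(3-\gamma)/2})$. Writing $G_j=(G_j',G_j'')$, we obtain

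$$
\begin{aligned}
Z'_{n_J}&=\sigma\sum_{j<J}\big(\Delta_j(1+U_{n_j})\big)^{1/2}G_j'+o^*(n_J),\\
Z''_{n_J}&=\tau\Sigma^{1/2}\sum_{j<J}\Delta_j^{1/2}(1+U_{n_j})\,G_j''+o^*(n_J^{3/2}).
\end{aligned}\tag{5.4}
$$

*Step 3: two independent Brownian motions.* Using independent Brownian bridges, construct a 3-dimensional Brownian motion on $[1,\infty)$ whose increment over $[j,j+1]$ is $G_j$. It remains a Brownian motion when its past at time $t$ is enlarged by $\mathcal H_{\lfloor t\rfloor}$.

The sums in (5.4) are integrals of predictable step functions against its three coordinates. These integrals are orthogonal, and their brackets diverge. By Knight's theorem there are independent Brownian motions $W$ in $\mathbb R$ and $B$ in $\mathbb R^2$ such that the two sums equal

$$W\Big(\sum_{j<J}\Delta_j(1+U_{n_j})\Big)\quad\text{and}\quad B\Big(\sum_{j<J}\Delta_j(1+U_{n_j})^2\Big).$$

Let $n_J\le n\le n_{J+1}$. By Lemma A.2(a), (b), the two arguments are $\sum U_k+o^*(n^2)$ and $\sum U_k^2+o^*(n^3)$. Each coordinate of $Z$ is a time-changed Brownian motion, so (5.2) and Lemma A.1(c) give

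$$Z'_n-Z'_{n_J}=o^*(n),\qquad Z''_n-Z''_{n_J}=o^*(n^{3/2}).$$

Put $F(t)=\int_0^tU_{\lfloor s\rfloor}ds$. Applying Lemma A.1(c) to $W$ and $B$, we conclude that

$$U_{\lfloor t\rfloor}=at+\sigma W(F(t))+e(t),\qquad e(t)=o^*(t),\tag{5.5}$$

$$Z''_n=\tau\Sigma^{1/2}B\Big(\sum U_k^2\Big)+o^*(n^{3/2}).\tag{5.6}$$

*Step 4: the diffusion.* By the Dambis–Dubins–Schwarz theorem, a solution of (2.1) satisfies

$$\mathcal Y_t=at+\sigma W(\mathcal A(t)),\qquad\mathcal A(t)=\int_0^t\mathcal Y_s\,ds,\tag{5.7}$$

for some Brownian motion in place of $W$. Use the conditional law of the solution given that Brownian motion, together with an independent uniform variable. This produces a solution $\mathcal Y$ for which (5.7) holds with our $W$. It is a function of $W$ and the uniform variable, so it is independent of $B$.

Fix $n$ and put $s_n=(1+\sup_{t\le n}|e(t)|)/a=o^*(n)$. The continuous function $\mathcal A(t+s_n)-F(t)$ is nonnegative at $t=0$. At each of its zeros in $[0,n)$, its right derivative is $as_n-e(t)>0$, by (5.5) and (5.7). Hence it is nonnegative on $[0,n]$. The same argument applies to $F(t)-\mathcal A(t-s_n)$ on $[s_n,n]$. Thus

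$$\mathcal A((t-s_n)^+)\le F(t)\le\mathcal A(t+s_n),\qquad t\le n.$$

Lemma A.3 now gives $F(t)-\mathcal A(t)=o^*(t^2)$. By (5.5), (5.7) and Lemma A.1(c), we get $U_{\lfloor t\rfloor}-\mathcal Y_t=o^*(t)$.

Consequently $\sum U_k^2=\int_0^n\mathcal Y_t^2dt+o^*(n^3)$. The second assertion follows from (5.6) and Lemma A.1(c). □

## 6 Proof of Theorem 4.2

By *rescaling by $c$* we mean replacing $Y_s$ by $Y_{cs}/c$ and $B(x)$ by $c^{-3/2}B(c^3x)$. This preserves the law of $(Y,B)$. At time $s=t/c$, the rescaled versions of $A,Q,S,R$ take the values $A_t/c^2$, $Q_t/c^3$, $S_t$, $R_t$.

### Upper bounds

Let $c_j=\exp(j/\log j)$ and $\ell_j=L(c_j)$ for $j\ge3$. Then $c_{j+1}/c_j\to1$, and $\sum_je^{-(1+\eta)\ell_j}<\infty$ for all $\eta>0$. Suppose that $\Xi^j$ are positive local martingales starting from 1. The maximal inequality and the Borel–Cantelli lemma give

$$\limsup_{j\to\infty}\ \ell_j^{-1}\sup_{s\ge0}\log\Xi^j_s\le1\quad\text{almost surely}.\tag{6.1}$$

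We apply (6.1) to countably many families, in each of which $\Xi^j$ is built from the processes rescaled by $c_j$.

For any function $c(t)=t^{1+o(1)}$, even one depending on the whole path, we can choose $j=j(t)$ with $c_j\sim c(t)$. Then $\ell:=\ell_j\sim L(t)$. Each of the three choices of $c(t)$ below has this form, by Lemma A.3. Quantities with the time index $s=t/c_j$ refer to the rescaled processes.

*Negative values of $R$.* Take $\theta$ from Lemma B.1, and let $0<E<\kappa_\nu$ and $\eta>0$. Let $h$ be given by Lemma B.2 for $q(y)=\theta(y^2-y)$. Then

$$h(Y_s)\exp\big(Es-\theta(Q_s-A_s)\big)$$

is a local martingale, and $\log h$ is bounded below. Choose $j$ so that $s\sim(1+\eta)L(t)/E$. For large $t$, (6.1) forces $Q_s>A_s$. Therefore $R_t\ge-(\nu+2)s$. Letting $\eta\downarrow0$ and $E\uparrow\kappa_\nu$, we get

$$\liminf_{t\to\infty}R_t/L(t)\ge-(\nu+2)/\kappa_\nu.$$

*Positive values of $R$.* Put $E_\nu=3(\omega_\nu/4)^{1/3}$. For $0<E<E_\nu$, Lemmas B.1 and B.2 with $q(y)=y^2$ give a local martingale $h(Y_s)\exp(Es-Q_s)$. For each $\eta>0$,

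$$\log h(y)\ge(1-\eta)\tfrac{\sqrt2}3\,y^{3/2}-C.$$

Choose $j$ so that $Q_s\sim\frac34L(t)$, and put

$$x=\frac{\sqrt2\,Y_s^{3/2}}{3\ell},\qquad z=\frac{E_\nu s}{\ell}.$$

Letting $\eta\downarrow0$ and $E\uparrow E_\nu$ in (6.1) gives $\limsup(x+z)\le7/4$. On the set $\{x,z\ge0,\ x+z\le7/4\}$ the maximum of $x^{4/3}z$ is $3/4$. Also

$$R_t\le\frac{sY_s^2}{2Q_s}=(1+o(1))\,\frac{2\,(9/2)^{2/3}}{3E_\nu}\,x^{4/3}z\,\ell^{4/3}.$$

Hence

$$\limsup_{t\to\infty}\frac{R_t}{L(t)^{4/3}}\le\frac{(9/2)^{2/3}}{2E_\nu}=\Big(\frac3{8\omega_\nu}\Big)^{1/3}.$$

*The size of $S$.* Fix rational numbers $0\le H<H'$ and $\eta\in(0,1/6)$, and a vector $z\in\mathbb Q^2$. The function $\psi(y)=\frac12\sqrt{(1-y/H')^+}$ satisfies $\int_0^H\psi\ge H/3$. We can therefore choose smooth compactly supported functions $g_1,g_2$ on $\mathbb R_+$ with

$$|g_i|\le\psi,\qquad g_i(0)=-\tfrac12+\eta,\qquad\int_0^Hg_1\ge\frac H3-\eta,\qquad\int_0^\infty|g_2|\le\eta.$$

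Let $\gamma_x=g_1(Y_x/\ell)$ until $Y$ first reaches $H\ell$, and let $\gamma_x=g_2(Y_x/\ell)$ afterwards. Put $N_s=\int_0^s\gamma_x\,d(Y_x-\nu x)$.

The pair $(Y,B(Q))$ has the law of $(Y,\int Y\,d\widetilde W)$ with $\widetilde W$ independent of $Y$. Hence

$$
N_s-2\int_0^s\gamma_x^2Y_x\,dx+\frac{\langle z,B(Q_s)\rangle}{\sqrt\ell}-\frac{\|z\|^2Q_s}{2\ell}\tag{6.2}
$$

is the logarithm of a positive local martingale starting from 1.

Apply Itô's formula to $\ell\int_0^{Y/\ell}g_i$ on the two time intervals. The drift is $\nu g_i(y)+2yg_i'(y)$, evaluated at $y=Y/\ell$, and it is at most $\nu g_i(0)+Cy$. With $Y_s^*=\max_{x\le s}Y_x$, this gives

$$N_s\ge\Big(\frac H3-2\eta\Big)\ell+\Big(\frac12-\eta\Big)\nu s-\frac{CA_s}{\ell}\qquad\text{if }Y_s^*\ge H\ell.\tag{6.3}$$

We always have $2\int_0^s\gamma_x^2Y_x\,dx\le A_s/2$. Moreover,

$$2\int_0^s\gamma_x^2Y_x\,dx\le\frac{A_s}2-\frac{Q_s}{2H'\ell}\qquad\text{if }Y_s^*\le H'\ell.\tag{6.4}$$

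Choose $j$ so that $A_s\sim2L(t)$, and apply (6.1) to (6.2). The choice $H=7$, $z=0$ shows that $Y_s^*<7\ell$ for large $t$. In particular $Q_s\le Y_s^*A_s=O(\ell^2)$. Now take $H=0$, and let $z$ be zero or plus or minus a coordinate vector. It follows that

$$\big(s/\ell,\ Y_s^*/\ell,\ Q_s/\ell^2,\ B(Q_s)/\ell^{3/2}\big)$$

is bounded as $t\to\infty$. Let $(\bar s,\bar y,\bar q,\bar b)$ be a limit point. The corresponding limit of $\|S_t\|^2/L(t)^2$ is $\bar s\|\bar b\|^2/4$.

If $\bar q=0$, the choice $H=0$ gives $\langle z,\bar b\rangle\le3$ for all rational $z$, so $\bar b=0$.

If $\bar q>0$, then $\bar y\ge\bar q/2>0$. Use (6.1)–(6.4) with $H<\bar y<H'$. Let $H$ and $H'$ tend to $\bar y$, let $\eta\to0$, and let $z\to\bar b/\bar q$. We obtain

$$\frac{\bar y}3+\frac{\bar q}{2\bar y}+\frac{\nu\bar s}2+\frac{\|\bar b\|^2}{2\bar q}\le2.$$

The product of the four terms is $\nu\bar s\|\bar b\|^2/24$. By the inequality of arithmetic and geometric means it is at most $1/16$. Therefore

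$$\limsup_{t\to\infty}\|S_t\|^2/L(t)^2\le3/(8\nu).$$

### Lower bounds

Fix $\rho\in(0,1)$. From now on let $c_j=j^{3j}$ and $\ell=\rho\log j$. Let $\mathcal K_j$ be generated by $Y$ up to time $jc_j$ and by $B$ up to time $jc_j^3$.

Rescale by $c_j$. Then $\mathcal K_j$ describes both processes up to time $j$, and $\mathcal K_{j-1}$ describes them up to times not exceeding $j^{-2}$. Let $\Omega_j\in\mathcal K_{j-1}$ be the event that $Y\le1$ and $\|B\|\le1$ on these initial intervals. Doob's inequality gives $\mathbb P(\Omega_j^c)=O(j^{-2})$, so $\Omega_j$ occurs for all large $j$.

On $\Omega_j$, the conditional probability that $Y$ reaches 1 within one further time unit is at least $\mathbb P(\chi_\nu^2\ge1)>0$. At that moment the elapsed time, $A$ and $Q$ are at most 2.

From then on we prescribe a *scenario* of duration $O(\ell)$. It consists of a quiet period as in Lemma C.1, possibly followed by an outbreak as in Lemma C.2. It may also include a condition on $B$ over $[0,2\ell^2]$. We say that its *cost* is at most $C_0$ if its conditional probability is at least $e^{-C_0\ell}$ for large $j$. Costs add, by the strong Markov property and the independence of $B$ and $Y$.

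If the cost is less than $1/\rho$, then on $\Omega_j$ the whole trial succeeds with conditional probability at least $1/j$ for large $j$. Success is an event in $\mathcal K_j$. By the conditional Borel–Cantelli lemma, infinitely many trials succeed. At the original time $t$ at which such a trial ends, $\ell\sim\rho L(t)$.

Since $\rho$ can be taken close to 1, it suffices to give scenarios with cost at most $1$, up to an arbitrarily small error. Below, $\approx$ denotes an error that is arbitrarily small after division by the relevant power of $\ell$. To achieve this, first take $K$ large, then take the tolerances $\eta$ in Appendix C small, and then let $j\to\infty$.

*Negative values of $R$.* Let $f\in\mathcal C_\nu$. Prescribe a quiet period of length $\ell/I(f)$, at cost $\approx1$. At its end $Y^2=O(\ell^{2/3})$, so

$$R\approx-(\nu+2)\frac{J_1(f)}{I(f)J_2(f)}\,\ell .$$

Optimizing over $f$ gives $\liminf R_t/L(t)\le-(\nu+2)/\kappa_\nu$.

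*Positive values of $R$.* Let $f\in\mathcal C_\nu$, and abbreviate $I=I(f)$, $J_2=J_2(f)$. Prescribe a quiet period of length $\ell/(2I)$. It has cost $\approx1/2$ and contributes $\approx\ell J_2/(2I)$ to $Q$. Follow it by an outbreak with

$$\varphi(x)=\frac{\sqrt3}{1+K-x},\qquad\delta=\Big(\frac{J_2}{3I\ell}\Big)^{1/3}.$$

Lemma C.2 applies because the quiet period ends at a level $O(\ell^{1/3})$, while $\delta\ell\asymp\ell^{2/3}$. As $K\to\infty$,

$$\varphi(0)\to0,\qquad\tfrac12\int_0^K\varphi'^2\to\tfrac12,\qquad\int_0^K\varphi^4\to3.$$

So the total cost is $\approx1$, and the outbreak contributes $\approx3\delta^3\ell^2=\ell J_2/I$ to $Q$. At the final time $s$,

$$s\approx\frac\ell{2I},\qquad Y_s\approx3\delta\ell,\qquad Q_s\approx\frac{3\ell J_2}{2I},\qquad A_s=O(\ell).$$

Consequently

$$R_s\approx\frac{3\delta^2\ell^2}{2J_2}=\Big(\frac3{8I^2J_2}\Big)^{1/3}\ell^{4/3}.$$

Optimizing over $f$ gives the required lower bound for the upper limit.

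*Limit points of $S$.* Prescribe a quiet period of length $\ell/\nu$ with the function $f_0$ of Appendix B. It has cost $\approx1/4$ and contributes $\approx\ell/2$ to $A$ and $O(\ell)$ to $Q$. Follow it by an outbreak with

$$\varphi(x)=\frac{\sqrt{3/2}}{\cosh(K-x)},\qquad\delta=1.$$

As $K\to\infty$,

$$\varphi(0)\to0,\qquad\tfrac12\int_0^K\varphi'^2\to\tfrac14,\qquad\int_0^K\varphi^2\to\tfrac32,\qquad\int_0^K\varphi^4\to\tfrac32.$$

At the final time, therefore, $s\approx\ell/\nu$, $A_s\approx2\ell$ and $Q_s\approx\frac32\ell^2$.

Given $\|z\|\le1$, require in addition that $\ell^{-3/2}B(\ell^2x)$ stay within $\eta$ of $\sqrt{2/3}\,\min(x,3/2)\,z$ for $x\in[0,2]$. Apply Schilder's bound to the increments of $B$ after the initial interval. It shows that this requirement has cost $\approx\|z\|^2/2\le1/2$. The total cost is thus at most about 1, and

$$S_s\approx\frac{\sqrt{\ell/\nu}\;\sqrt{3/2}\,\ell^{3/2}z}{2\ell}=\sqrt{\frac3{8\nu}}\;z\,\ell .$$

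Let $z$ run through a countable dense subset of the unit disc. Since the limit set is closed, it contains the asserted disc. □

## 7 Proof of Theorem 3.7

We work on the space of Section 5. Note that $1/w_k\asymp1+U_k$ and $|1/w_k-U_k|\le C(1+|V_k|)$. Put

$$\chi_k=\frac{|V_k|}{\sqrt{1+U_k}},\qquad\zeta_k=\frac{\|M_{k+1}+m_\varepsilon\|}{\sqrt{1+U_k}},$$

and fix $\rho\in(|\lambda|,1)$. We claim that

$$\chi_{k+1}\le(|\lambda|/\rho)\chi_k+C\zeta_k.$$

If $1+U_{k+1}\ge\rho^2(1+U_k)$, this follows from the second recursion in (4.1). Otherwise the first recursion gives $1+U_k\le C\|M_{k+1}+m_\varepsilon\|$, and then $\chi_{k+1}\le C\sqrt{1+U_k}\le C\zeta_k$.

By (4.2) and Minkowski's inequality, $\sup_k\mathbb E\chi_k^{2r}<\infty$. Hence

$$\sum\chi_k^{2r}=O^*(n).\tag{7.1}$$

Fix a small $\eta>0$, and call $k<n$ *low* if $U_k<n^{1-\eta}$. By Theorem 4.1, the number of low indices is eventually at most the Lebesgue measure of $\{t\le n:\mathcal Y_t\le2n^{1-\eta}\}$. This measure is nondecreasing in $n$. Its expectation is $O(n^{1-c})$ for some $c>0$, because $\mathcal Y_t/t$ has a fixed gamma law or equals $a$. So there are $o^*(n)$ low indices. By (7.1) and Hölder's inequality, they contribute $o^*(n)$ to $\sum(1+\chi_k^2)$.

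For the remaining indices, if $\eta$ is small enough, Lemma A.2(a) and (4.2) give

$$w_kU_k=1+O(n^{-\eta}),\qquad w_k\operatorname{Var}(M_{k+1}\mid\mathcal F_k)=\Sigma+O(n^{-\eta}).$$

Apply Lemma A.2(d) with $\phi(y)=n^{-2\eta}/\max(y,n^{-\eta})$. For small $\eta$ it yields

$$\sum\frac{V_k^2-\tau^2U_k}{\max(U_k,n^{1-\eta})}=o^*(n).$$

Combining these facts, we get

$$\sum w_kV_k^2=\tau^2n+o^*(n),\qquad\sum w_k^2V_k^2\operatorname{Var}(M_{k+1}\mid\mathcal F_k)=\tau^2n\Sigma+o^*(n).$$

By (5.1), (7.1) and Lemma A.1(b), the second relation remains true with $\Gamma_k$ in place of the conditional variance. It then gives the bracket at time $n$ of the continuous local martingale $\int w_{\lfloor s\rfloor}V_{\lfloor s\rfloor}\,d\mathcal M_s$.

For each $z$ in a countable dense set of unit vectors, represent the projection of this martingale on $z$ as a time-changed Brownian motion. By Lemma A.1(c) and Khinchin's law of the iterated logarithm, this projection divided by $\sqrt{2nL(n)}$ has upper limit $\tau\langle\Sigma z,z\rangle^{1/2}$. Using finite nets of the unit circle, we conclude that

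$$\limsup_{n\to\infty}\frac{\|\sum w_kV_kM_{k+1}\|}{\sqrt{2nL(n)}}=\tau\|\Sigma\|^{1/2}.\tag{7.2}$$

It remains to solve (4.4) with the weights inserted. We have $\sum w_kU_k^2=n^{2+o(1)}$ by (4.3), and $\sum w_kU_kM_{k+1}=O^*(n)$ by Lemma A.1(b). Furthermore,

$$\sum w_kU_kV_k=\sum V_k+O\Big(\sum(1+\chi_k^2)\Big)=O^*(n).$$

Thus the determinant is eventually positive, and Cramer's rule gives

$$\widetilde m_n-m=\frac{\sum w_kV_kM_{k+1}}{\tau^2n}\,v^\top+o^*(n^{-1/2}).$$

The theorem follows from (7.2). □

# Appendices

## A Almost sure estimates

**A.1 Lemma.** *Let $\alpha>0$.*

*(a) If $Z_n\ge0$ is nondecreasing and $\mathbb EZ_n^q=O(n^{\alpha q})$ for some $q>0$, then $Z_n=O^*(n^\alpha)$.*

*(b) If $(d_k)$ is adapted, $1\le q\le2$, and $\sum\mathbb E(\|d_{k+1}\|^q\mid\mathcal F_k)=O^*(n^\alpha)$, then*

$$\sum\big(d_{k+1}-\mathbb E(d_{k+1}\mid\mathcal F_k)\big)=O^*(n^{\alpha/q}).$$

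*(c) Let $W$ be a Brownian motion, and let $s_n,t_n$ be arbitrary random times of order $O^*(n^\alpha)$ with $s_n-t_n=o^*(n^\alpha)$. Then $W(s_n)-W(t_n)=o^*(n^{\alpha/2})$. The same holds for a real parameter in place of $n$.*

**Proof.** For (a), use Markov's inequality and the Borel–Cantelli lemma along $n=2^j$.

For (b), the series $\sum_{k\ge1}k^{-\alpha-c}\,\mathbb E(\|d_{k+1}\|^q\mid\mathcal F_k)$ converges for every $c>0$, so Chow's theorem applies.

For (c), the Gaussian tail bound, a union bound and the Borel–Cantelli lemma show that for each $\eta\in(0,1)$,

$$\sup\{|W(s)-W(t)|:s,t\le T,\ |s-t|\le T^{1-\eta}\}=O^*(T^{(1-\eta)/2}).$$

Take $T=n^{\alpha+c}$, with $\eta$ small and then $c$ small. □

**A.2 Lemma.** *Assume (A1) and (A2).*

*(a) We have $U_n=O^*(n)$, $V_n=o^*(n)$ and $\sum|V_k|^3=o^*(n^3)$. For $0\le q\le2r$ we have $\sum|V_k|^q=O^*(n^{1+q/2})$.*

*(b) For each $\eta\in(0,1)$, $\max\{|U_k-U_l|:k,l\le n,\ |k-l|\le n^{1-\eta}\}=o^*(n)$.*

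*(c) We have $\sum V_k=O^*(n)$, $\sum U_kM_{k+1}=O^*(n^2)$, $\sum V_kM_{k+1}=O^*(n^{3/2})$, and*

$$2\sum U_k\langle u,M_{k+1}\rangle=U_n^2-(2a+\sigma^2)\sum U_k+o^*(n^2).\tag{A.1}$$

*(d) Uniformly over all 1-Lipschitz functions $\phi$ with $|\phi(0)|\le1$,*

$$\sum\phi(U_k/n)V_k=o^*(n^{3/2}),\qquad\sum\phi(U_k/n)(V_k^2-\tau^2U_k)=o^*(n^2).$$

**Proof.** (a) We have $\mathbb EU_k=ak$, and hence $\mathbb E\|M_k\|^2=O(k)$. Doob's inequality gives $\mathbb E\max_{k\le n}U_k^2=O(n^2)$. Since $r\le2$, (4.2) gives $\mathbb E\|M_k\|^{2r}=O(k^r)$. By (4.1) and Minkowski's inequality, also $\mathbb E|V_k|^{2r}=O(k^r)$.

Lemma A.1(a) now yields the two $O^*$ bounds. The case $q=2r$ gives $V_n=O^*(n^{1/2+1/(2r)})=o^*(n)$. Finally, $\sum|V_k|^3\le\max_{k<n}|V_k|\sum V_k^2$.

(b) Cover $[0,n]$ by $O(n^\eta)$ overlapping intervals of length of order $n^{1-\eta}$. By Burkholder's inequality, the oscillation of $U$ on each of them has $2r$-th moment $O(n^{(2-\eta)r})$. So the maximum has $2r$-th moment $O(n^{2r-\eta(r-1)})$, and Lemma A.1(a) applies.

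(c) Lemma A.1(b) with $q=2$ gives the two martingale bounds, and also $\sum M_{k+1}=O^*(n)$. Summing the second recursion in (4.1) then bounds $\sum V_k$. By Lemma A.1(b) with $q=r$ and by (4.2),

$$\sum(a+\langle u,M_{k+1}\rangle)^2=\sigma^2\sum U_k+o^*(n^2).$$

Squaring the first recursion in (4.1) and summing gives (A.1).

(d) By (4.1) and (4.2),

$$\mathbb E(V_{k+1}^2\mid\mathcal F_k)=\lambda^2V_k^2+(1-\lambda^2)\tau^2U_k+O(1+|V_k|).$$

Lemma A.1(a) gives $\sum\mathbb E(|V_{k+1}|^{2r}\mid\mathcal F_k)=O^*(n^{1+r})$. Hence Lemma A.1(b) and part (a) give $\sum(V_k^2-\tau^2U_k)=o^*(n^2)$.

Let $(z_k,\alpha)$ be either $(V_k,3/2)$ or $(V_k^2-\tau^2U_k,2)$. In both cases $\sum|z_k|=O^*(n^\alpha)$, and all partial sums up to $n$ are $O(n^{\alpha-c})$ for some $c\in(0,1)$.

Split $[0,n)$ into $O(n^{c/2})$ blocks of length at most $n^{1-c/2}$. On each block replace $\phi(U_k/n)$ by its first value, which is $O^*(1)$. The resulting sum is $O^*(n^{\alpha-c/2})$. By (b), the error of the replacement is $o^*(1)\sum|z_k|$. Both bounds are uniform in $\phi$. □

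**A.3 Lemma.** *We have $\sup_{s\le t}\mathcal Y_s=O^*(t)$. Almost surely, $\int_0^t\mathcal Y_s^i\,ds=t^{i+1+o(1)}$ for $i=1,2$.*

**Proof.** The case $\sigma=0$ is trivial. Otherwise the upper bounds follow from scaling and Lemma A.1(a). By (2.2), $(\int_0^1\mathcal Y_s\,ds)^{-1}$ is integrable. Scaling gives $\mathbb P(\int_0^t\mathcal Y_s\,ds\le t^{2-c})=O(t^{-c})$. The Borel–Cantelli lemma along $t=2^j$ gives the lower bound for $i=1$, and the Cauchy–Schwarz inequality gives it for $i=2$. □

## B The variational constants

Suppose that $f\ge0$ is locally Lipschitz, $\int f^2d\mu=1$, and $I(f),J_2(f)<\infty$. Multiplying $f$ by cutoff functions and normalizing gives elements of $\mathcal C_\nu$ along which $I,J_1,J_2$ converge to their values at $f$. This applies to the normalized multiple $f_0$ of $e^{-y/2}$, for which

$$I(f_0)=\nu/4,\qquad J_1(f_0)=\nu/2,\qquad J_2(f_0)=\nu(\nu+2)/4.$$

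**B.1 Lemma.** *The bounds (2.3) hold. There is $\theta>0$ such that, on $\mathcal C_\nu$,*

$$I+J_2\ge3(\omega_\nu/4)^{1/3},\qquad I+\theta(J_2-J_1)\ge\kappa_\nu.$$

**Proof.** Integration by parts gives $\nu/2=-2\int yff'\,d\mu$. The Cauchy–Schwarz inequality then gives $IJ_1\ge\nu^2/8$. Together with $J_2\ge J_1^2$, this proves the lower bounds in (2.3). The upper bounds come from $f_0$.

The first displayed inequality is the inequality of means for $I/2,\ I/2,\ J_2$.

For the second, consider the set

$$\{(x,y):x\ge I(f),\ y\ge J_2(f)-J_1(f)\text{ for some }f\in\mathcal C_\nu\}.$$

It is convex, because $h=(tf^2+(1-t)g^2)^{1/2}$ satisfies $h'^2\le tf'^2+(1-t)g'^2$ almost everywhere. It does not meet $\{x<\kappa_\nu,\ y<0\}$, by the definition of $\kappa_\nu$. Separation gives $\alpha,\theta\ge0$, not both zero, with

$$\alpha I+\theta(J_2-J_1)\ge\alpha\kappa_\nu\quad\text{on }\mathcal C_\nu.$$

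Dilating $f$ changes $(I,J_1,J_2)$ to $(I/c,cJ_1,c^2J_2)$. So $J_2-J_1$ takes negative values, which forces $\alpha>0$. Also $\inf I=0$, which forces $\theta>0$. Divide by $\alpha$. □

**B.2 Lemma.** *Let $q(y)=\theta y^2-\theta'y$ with $\theta>0$, and let $E<\inf_{f\in\mathcal C_\nu}\big(I(f)+\int qf^2d\mu\big)$. There is a smooth function $h>0$ on $\mathbb R_+$ with*

$$h(0)=1,\qquad\mathcal Gh=(q-E)h,\qquad\liminf_{y\to\infty}y^{-3/2}\log h(y)\ge\sqrt{2\theta}/3.$$

**Proof.** Set $h_0=1$ and $h_{-1}=h_{-2}=0$. The recursion

$$(k+1)(2k+\nu)h_{k+1}=-Eh_k-\theta'h_{k-1}+\theta h_{k-2}$$

defines an entire solution $h(y)=\sum_{k\ge0}h_ky^k$. Integration by parts gives

$$\int_0^x\big(2yh'^2+(q-E)h^2\big)\,d\mu=2x^{\nu/2}h(x)h'(x).\tag{B.1}$$

If $h$ had a first zero $x$, a multiple of $h\mathbf 1_{[0,x]}$ would contradict the choice of $E$. So $h>0$.

Suppose that $h'(x)\le0$ for arbitrarily large $x$. Since $q-E\ge1+\theta y^2/2$ for large $y$, (B.1) shows that $\int(yh'^2+(1+y^2)h^2)\,d\mu<\infty$. It also shows that the integral in (B.1), taken over $\mathbb R_+$, is nonpositive. Cutoffs of $h$ again contradict the choice of $E$.

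Thus $g=h'/h$ is eventually positive. It solves

$$g'=\frac{q-E-\nu g}{2y}-g^2.$$

Let $b(y)=(1-\eta)\sqrt{\theta y/2}$ with $\eta\in(0,1)$. For large $y$, the equation gives $g'\ge b'+1$ whenever $0\le g\le b$. Hence $g\ge b$ eventually. Integrate and let $\eta\downarrow0$. □

## C Quiet periods and outbreaks

Here $Y$ is a squared Bessel process of dimension $\nu$, and $A,Q$ are as in Theorem 4.2.

**C.1 Lemma.** *Let $Y_0=1$, $f\in\mathcal C_\nu\cup\{f_0\}$ and $\eta>0$. For all large $T$, with probability at least $e^{-(I(f)+\eta)T}$,*

$$|A_T/T-J_1(f)|\le\eta,\qquad|Q_T/T-J_2(f)|\le\eta,\qquad Y_T\le T^{1/3}.$$

**Proof.** If $f\in\mathcal C_\nu$, mollify it, add a small multiple of $f_0$, and normalize. This changes $I,J_1,J_2$ arbitrarily little. So we may assume that $f$ is smooth and positive, and is a multiple of $e^{-y/2}$ for large $y$.

Then $f$ is bounded and $\mathcal Gf/f$ is bounded below. The local martingale

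$$\Xi_T=\frac{f(Y_T)}{f(1)}\exp\Big(-\int_0^T\frac{\mathcal Gf}{f}(Y_s)\,ds\Big)$$

is therefore bounded on bounded time intervals, and it defines a new law $\widetilde{\mathbb P}$.

By Girsanov's theorem, under $\widetilde{\mathbb P}$ the drift of $Y$ is $\nu+4yf'(y)/f(y)$. This equals $\nu-2y$ for large $y$. Hence $\widetilde{\mathbb E}Y_T$ is bounded, and $Y$ is positive recurrent with invariant law $f^2\mu$.

By the ergodic theorem, the event in the statement has $\widetilde{\mathbb P}$-probability tending to 1. The same is true of $\{\log\Xi_T\le(I(f)+\eta/2)T\}$, since $\int f\,\mathcal Gf\,d\mu=-I(f)$. Integrate $1/\Xi_T$ over the intersection of these two events. □

**C.2 Lemma.** *Let $\varphi:[0,K]\to(0,\infty)$ be continuously differentiable, and let $\eta>0$. For all large $\ell$ the following holds, uniformly in $\delta>0$ and $Y_0\le\delta\ell\varphi(0)^2$. With probability at least*

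$$\exp\Big(-\ell\Big[\varphi(0)^2+\frac12\int_0^K\varphi'^2\Big]\Big),$$

*the first hitting time $\zeta$ of the level $\delta\ell\varphi(0)^2$ is at most $\delta$, and*

$$\Big|\frac{Y_{\zeta+\delta x}}{\delta\ell}-\varphi(x)^2\Big|\le\eta\qquad\text{for all }x\in[0,K].$$

**Proof.** By scaling, assume $\delta=1$. Then

$$\mathbb P(\zeta\le1)\ge\mathbb P(\chi_\nu^2\ge\ell\varphi(0)^2)=e^{-\ell\varphi(0)^2/2+o(\ell)}.$$

After $\zeta$, and as long as $Y$ stays positive,

$$\sqrt{Y_{\zeta+x}}=\sqrt\ell\,\varphi(0)+W(x)+\frac{\nu-1}2\int_0^xY_{\zeta+s}^{-1/2}\,ds,$$

where $W$ is a Brownian motion independent of the past. Let $0<\eta'<\frac14\min\varphi$. By Schilder's bound, $\ell^{-1/2}W$ stays within $\eta'$ of $\varphi-\varphi(0)$ on $[0,K]$ with probability at least $\exp(-\frac\ell2\int_0^K\varphi'^2-o(\ell))$.

Until $\sqrt{Y/\ell}$ falls to $\frac12\min\varphi$, the integral term is $O(\ell^{-1/2})$. On the event just described, and for large $\ell$, that level is therefore not reached, and $\sqrt{Y_{\zeta+x}/\ell}$ stays within $2\eta'$ of $\varphi(x)$. Take $\eta'$ small and multiply the two probabilities. □

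## D Standard tools

The following results are used above.

1. **Dambis–Dubins–Schwarz and Knight** [16, Section V.1]. On an extension of the probability space, a continuous local martingale $N$ starting from 0 equals $W(\langle N\rangle)$ for a Brownian motion $W$. For finitely many such martingales with zero cross brackets and divergent brackets, these Brownian motions are independent.

2. **Chow** [7, Theorem 2.18]. Let $d_k$ be martingale differences, $1\le q\le2$, and $0<b_k\uparrow\infty$. Then $(d_1+\dots+d_n)/b_n\to0$ almost surely on the event $\{\sum_{k\ge1}b_k^{-q}\mathbb E(|d_k|^q\mid\mathcal F_{k-1})<\infty\}$. By localization, conditional integrability of the $d_k$ suffices.

3. **Conditional Borel–Cantelli lemma** [7, Chapter 2]. Events $E_j\in\mathcal K_j$ occur infinitely often, almost surely on $\{\sum_j\mathbb P(E_j\mid\mathcal K_{j-1})=\infty\}$.

4. **Schilder's lower bound** [16, Section VIII.2]. Let $\psi$ be Lipschitz on $[0,K]$ with $\psi(0)=0$, and let $\eta>0$. Then $\ell^{-1/2}W$ stays within $\eta$ of $\psi$ with probability at least $\exp(-\frac\ell2\int_0^K\|\psi'\|^2-o(\ell))$.

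5. **Ergodic theorem** [10, Chapter 23]. For a positive recurrent one-dimensional diffusion with invariant law $\pi$, the time average of a continuous $\pi$-integrable function converges almost surely to its $\pi$-mean, from every starting point.
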